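# THE PRICE OF THE DATA TRANSFORMATION IN POLICY ITERATION FOR SEMI-MARKOV CONTROL MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the worst-case number of iterations of Howard's algorithm when it is applied to an average cost semi-Markov control model through Schweitzer's data transformation. The models have $N$ states, at most $k\ge3$ controls per state, and mean holding times whose ratios are at most $\kappa$. They regenerate at each transition with probability at least $1-\alpha$. For fixed $k$ and $\alpha$, large $\kappa$, and $N\ge(\log\kappa)^2$, the worst case is $N\kappa^{1-o(1)}$. If, in addition, $k\alpha<1$, it is
$$N\kappa\,\exp\Big\{-\Theta\Big(\sqrt{\log\kappa}+\frac{\log\kappa}{\log N}\Big)\Big\}.$$
The lower bound comes from a replacement model, and it holds even if the initial policy is already average cost optimal.

*2020 Mathematics Subject Classification:* 90C40, 93E20, 68Q25.

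*Key words and phrases:* semi-Markov control models, average cost, data transformation, Howard's algorithm, lower bounds.

## 1. Introduction

This paper concerns the speed of policy iteration (Howard's algorithm) for finite semi-Markov control models (SMCMs) under the average cost (AC) criterion. Our starting point is the work of Luque-Vásquez and Hernández-Lerma [8], who solve the AC optimality equation in two stages. They first use Schweitzer's transformation [12] to pass to a Markov control model (MCM), where they find an optimal stationary policy. They then return to the SMCM and start Howard's algorithm from that policy.

The transformation preserves their hypotheses, but at a price. If the mean holding times lie in $[m,M]$ and $\kappa=M/m$, the margin $1-\alpha$ in their drift condition is divided by at least $\kappa$ [8, Lemma 5.3]. This does no harm in an existence proof. We ask how much of the loss is real when Howard's algorithm is run in the MCM itself. The resulting procedure is classical: it is Jewell's algorithm for Markov renewal programs [7] and, for exponential sojourn times, Howard's continuous-time algorithm [6].

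Consider models with $N$ states and at most $k$ controls per state, which regenerate with probability at least $1-\alpha$ at each transition. Fix $k$ and $\alpha$. Feinberg and Huang [3] showed that policy iteration is strongly polynomial for Markov replacement models of this kind, using Ye's theorem for discounted problems [13]. The sharper estimates in [1, 11], which refine [5], give $O(N\kappa\log\kappa)$ iterations for the associated MCM. This is the best earlier upper bound we know. Exponential lower bounds for Markov models are due to Fearnley [2], following Friedmann [4], and, for deterministic models with boundedly many controls, to Zhong and Ye [14]. Those examples do not regenerate with a fixed probability.

Our main result, Theorem 3.3, applies for $k\ge3$, large $\kappa$ and $N\ge(\log\kappa)^2$. It differs from these results in three ways.

(a) For every $\alpha$, we remove the factor $\log\kappa$ from the upper bound, and show by an example that no fixed power of $\kappa$ can be removed.

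(b) For $k\alpha<1$, the bound $O(N\kappa)$ is still not the truth. We determine the remaining saving, up to constant factors in its logarithm. It is $e^{\Theta(\sqrt{\log\kappa})}$ for large $N$, and $\kappa^{\Theta(1/\log N)}$ when $\log N\le\sqrt{\log\kappa}$. Starting from an AC-optimal policy, as in [8], does not change this order.

(c) For $k\alpha<1$ and cost rates in $[0,1]$, we also estimate the number of iterations needed to reach a fixed, small enough accuracy in the average cost. Up to constant factors, the worst case is $\kappa^{1-\Theta(1/\log N)}$.

Three ideas in the proofs come from earlier work. Counting iterations by the largest discrepancy still in use is a form of the action elimination argument of [13, 5]. Postponing a large improvement by offering a stream of small ones is the device of [4, 2]. The change of variables in Lemma 7.3 is in the spirit of Mangasarian's reduction of certain complementarity problems to linear programs [9]. The new saving in the upper bounds rests on Lemmas 4.3 and 5.4.

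Section 2 describes the model and the algorithm, and Section 3 states the main result. Sections 4 and 5 contain estimates for an arbitrary run. Theorem 3.3 is proved in Section 6, with the help of the replacement model constructed in Section 7.

*Terminology and notation.* Functions on a finite set are column vectors and measures are row vectors. Products of functions and inequalities between them are pointwise. Intervals $[s,s']$ consist of integers. The *length* of an interval $I$ is its cardinality, and a *step* of $I$ is an integer $t$ with $t,t+1\in I$. We write $\Delta u_t:=u_t-u_{t+1}$. The Dirac measure at $x$ is $\delta_x$, and logarithms are natural.

## 2. The control model and the algorithm

A finite SMCM has a state space $X$, control sets $A(x)$, a transition law $Q(\cdot\mid x,a)$, mean holding times $\tau(x,a)>0$, and mean costs per stage $C(x,a)$. Let $\mathbf F$ be the set of stationary policies. For $f\in\mathbf F$ we write $(x,f)$ for $(x,f(x))$, and $C_f,\tau_f,Q_f$ for the data evaluated along $f$.

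Under Assumption 3.1 below, the following facts hold by [8, (8), Lemma 4.3 and Theorem 3.5]. The average cost of $f\in\mathbf F$ is a constant $J_f$, and the equation
$$h_f=C_f-J_f\tau_f+Q_fh_f\tag{1}$$
has a solution. It determines $J_f$, and it determines $h_f$ up to an additive constant. The optimal average cost is a constant $j$, and there are a function $h$ and a policy $f^*\in\mathbf F$ such that
$$\Phi(x,a):=C(x,a)-j\tau(x,a)+Q(\cdot\mid x,a)h-h(x)\ge0,\qquad \Phi(x,f^*)=0.\tag{2}$$
We call $\Phi$ the *discrepancy function*.

For $0<\tau_0<\min\tau$, the *associated MCM* has the data
$$\widehat C(x,a):=\frac{C(x,a)}{\tau(x,a)},\qquad \widehat Q(\cdot\mid x,a):=\frac{\tau_0}{\tau(x,a)}Q(\cdot\mid x,a)+\Big(1-\frac{\tau_0}{\tau(x,a)}\Big)\delta_x .$$
Its Poisson equation for $f$ is solved by $J_f$ and $\widehat h_f:=h_f/\tau_0$. If we put
$$D_f(x,a):=C(x,a)-J_f\tau(x,a)+Q(\cdot\mid x,a)h_f-h_f(x),$$
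then
$$\widehat C(x,a)+\widehat Q(\cdot\mid x,a)\widehat h_f=J_f+\widehat h_f(x)+D_f(x,a)/\tau(x,a).$$
Howard's algorithm for the associated MCM therefore takes the following form, whatever the value of $\tau_0$.

**DEFINITION 2.1.** A *run* is a sequence $f_0,f_1,\dots$ in $\mathbf F$ such that, for all $t$ and $x$,
$$f_{t+1}(x)\ \text{ minimizes }\ D_{f_t}(x,a)/\tau(x,a)\ \text{ over } a\in A(x),\tag{3}$$
and $f_{t+1}(x)=f_t(x)$ whenever $f_t(x)$ is a minimizer. We set
$$T:=\min\{t:f_{t+1}=f_t\},\qquad T_\varepsilon:=\min\{t:J_{f_t}\le j+\varepsilon\}.$$

It is standard that $T$ is finite and that $f_T$ is AC-optimal [10, §8.6].

## 3. The assumptions and main result

We choose the unit of time so that $M=1$.

**ASSUMPTION 3.1.** (a) $X$ has at most $N$ elements, and each $A(x)$ has at most $k$ elements.

(b) $1/\kappa\le\tau(x,a)\le1$ for all $(x,a)$.

(c) There is a probability measure $\nu$ such that $Q(\cdot\mid x,a)\ge(1-\alpha)\nu$ for all $(x,a)$, where $0<\alpha<1$.

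Such a model satisfies Assumptions 3.1–3.3 of [8], with $v\equiv1$, $\phi_f\equiv1-\alpha$ and $\psi=\nu$.

**DEFINITION 3.2.** For fixed $k$ and $\alpha$, consider all runs in all models satisfying Assumption 3.1.

(a) $I(N,\kappa)$ is the largest value of $T$.

(b) $I^*(N,\kappa)$ is the largest value of $T$ when $f_0$ is AC-optimal.

(c) $I_\varepsilon(N,\kappa)$ is the largest value of $T_\varepsilon$ when $0\le C\le\tau$, that is, when the cost rates lie in $[0,1]$.

Let
$$\Lambda:=\sqrt{\log\kappa}+\frac{\log\kappa}{\log N}.$$

**THEOREM 3.3.** *Let $k\ge3$, $0<\alpha<1$ and $0<\varepsilon\le\alpha/50$. There are positive constants $c_1,c_2,c_3,\kappa_0$, depending only on $k,\alpha,\varepsilon$, such that the following holds for all $\kappa\ge\kappa_0$ and $N\ge(\log\kappa)^2$.*

(a) *We have*
$$N\kappa e^{-c_1\Lambda}\le I^*(N,\kappa)\le I(N,\kappa)\le\frac{13\,kN\kappa}{(1-\alpha)^2},\qquad I_\varepsilon(N,\kappa)\ge c_3^{-1}\kappa^{1-c_1/\log N}.$$

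(b) *If $k\alpha<1$, then also*
$$I(N,\kappa)\le N\kappa e^{-c_2\Lambda},\qquad I_\varepsilon(N,\kappa)\le c_3\,\kappa^{1-c_2/\log N}.$$

In this range of $N$ we have $\Lambda=o(\log\kappa)$ uniformly. Thus part (a) gives $I(N,\kappa)=N\kappa^{1-o(1)}$ for every $\alpha$. We do not know whether part (b) holds when $k\alpha\ge1$.

**REMARK 3.4.** The iteration in [8, §6] minimizes $D_{f_t}(x,a)$ without dividing by $\tau(x,a)$. From an AC-optimal policy, it is policy iteration for an $\alpha$-discounted problem with costs $C-j\tau$. By [1, Theorem 5] it stops after $O(N)$ iterations, independently of $\kappa$. The bounds on $I^*$ therefore measure what would be lost by staying in the associated model.

For $k=2$ the two iterations coincide. Hence three controls are needed for the lower bound on $I^*$.

## 4. Preliminary results

In this section and the next we fix a model satisfying Assumption 3.1 and a run. Put
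$$H:=\frac1{1-\alpha},\quad \theta:=k\alpha,\quad R_{x,a}:=Q(\cdot\mid x,a)-(1-\alpha)\nu,\quad \bar R(x,\cdot):=\sum_{a\in A(x)}R_{x,a}.$$
Each $R_{x,a}$ is a measure of mass $\alpha$, so the row sums of $\bar R$ are at most $\theta$. The matrix $U_f:=\sum_{i\ge0}R_f^i$ dominates the identity and has row sums $H$. The subscripts $t$ and $*$ will stand for $f_t$ and $f^*$.

Normalize $h$ and the $h_f$ so that $\nu h=\nu h_f=0$. Define the errors and the *gains* by
$$g_t:=J_{f_t}-j\ge0,\qquad e_t:=h_{f_t}-h,\qquad \Gamma_t(x):=-D_t(x,f_{t+1})\ge0 .$$
Since $\nu e_t=0$,
$$D_t(x,a)=\Phi(x,a)-g_t\tau(x,a)+R_{x,a}e_t-e_t(x).\tag{4}$$
Taking $a=f_t(x)$ and then $a=f_{t+1}(x)$, we obtain
$$e_t=U_t(\Phi_t-g_t\tau_t)=U_{t+1}(\Phi_{t+1}-g_t\tau_{t+1}+\Gamma_t).\tag{5}$$
Let $p$ be the probability measure defined by $pu:=\nu U_*(\tau_*u)/\nu U_*\tau_*$. It does not depend on $t$.

**LEMMA 4.1.** *The sequence $g_t$ is nonincreasing, and*
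$$e_t\le\tau_*(\kappa\Gamma_t-g_t)+R_*e_t.\tag{6}$$
*Consequently,*
$$g_t\le\kappa\,p\Gamma_t,\qquad e_t\le\kappa\,U_*\Gamma_t.\tag{7}$$

*Proof.* Apply $\nu$ to (5) at the times $t$ and $t+1$. This gives
$$(g_t-g_{t+1})\,\nu U_{t+1}\tau_{t+1}=\nu U_{t+1}\Gamma_t\ge0.$$
Next, by (3),
$$-\frac{D_t(x,f^*)}{\tau(x,f^*)}\le\frac{\Gamma_t(x)}{\tau(x,f_{t+1})}\le\kappa\Gamma_t(x).$$
In view of (2) and (4), this is (6). Iteration yields $e_t\le U_*[\tau_*(\kappa\Gamma_t-g_t)]$. The second inequality in (7) is then immediate, and the first follows by applying $\nu$. ∎

We now rescale the run on an interval $[s,s']$. Suppose that $\varphi>0$ and
$$\Phi_t\le\varphi\quad\text{for all } t\in[s,s'].\tag{8}$$
Define
$$u_t:=\frac{e_t+2Hg_t}{\varphi+g_t},\qquad \gamma_t:=\frac{\Gamma_t}{\varphi+g_t},\qquad w_t:=\frac{g_t}{\varphi+g_t}.\tag{9}$$
Then $0\le w_t<1$ and $\Delta w_t\ge0$. Put $d:=2-\tau-\Phi/\varphi$ and
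$$\ell_t(x,a):=\Phi(x,a)/\varphi+w_td(x,a)+R_{x,a}u_t.$$
From (4) and $1+\alpha H=H$ we get $\ell_t(x,a)=u_t(x)+D_t(x,a)/(\varphi+g_t)$. Therefore
$$u_t(x)=\ell_t(x,f_t),\qquad \Delta u_t(x)=\gamma_t(x)+\ell_t(x,f_{t+1})-\ell_{t+1}(x,f_{t+1}).\tag{10}$$

**LEMMA 4.2.** *Under (8), we have $\Phi_t/\varphi\le u_t\le2H$ on $[s,s']$, and $\Delta u_t\ge\gamma_t\ge0$ at every step of $[s,s']$.*

*Proof.* For every pair $(x,a)$ used in $[s,s']$ we have $d\ge0$ and $\Phi/\varphi+w_td\le2$. The first identity in (10) says that $u_t=U_t(\Phi_t/\varphi+w_td_t)$, which gives the bounds on $u_t$. The second says that $\Delta u_t=U_{t+1}(\gamma_t+d_{t+1}\Delta w_t)$, and this is at least $\gamma_t$. ∎

Thus the rescaled gains at each state add up to at most $2H$. The next lemma shows that, when $\theta<1$, all but a geometrically small part of this amount is collected in a limited number of steps.

**LEMMA 4.3.** *Assume (8). Let $n\ge0$ be an integer, with $n=0$ if $\theta\ge1$, and let*
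$$Y:=\{x:u_s(x)>2H\theta^n\}.$$
*There is a set $Z$ of steps of $[s,s']$ such that $|Z|+1\le(1+2^k|Y|)^n$ and*
$$\sum_{s\le t<s',\ t\notin Z}\gamma_t(x)\le2H\theta^n\quad\text{for all }x\in X.$$

*Proof.* For $i=0,\dots,n$ we construct a partition $\mathcal P_i$ of $[s,s']$ into at most $(1+2^k|Y|)^i$ intervals. For each $I\in\mathcal P_i$ we also construct a function $\sigma_I$ on $X$ that vanishes off $Y$. Writing $\xi_t:=\Delta u_t-\sigma_I\Delta w_t$ for the steps $t$ of $I$, we require that
$$\xi_t\ge\gamma_t,\qquad \sum_{I\in\mathcal P_i}\ \sum_{t\text{ a step of }I}\xi_t\le2H\theta^i.\tag{11}$$
The lemma follows by letting $Z$ consist of the steps that join different members of $\mathcal P_n$.

For $i=0$, take the trivial partition and $\sigma_I=0$. Then (11) holds by Lemma 4.2.

Suppose that (11) holds for some $i<n$. Fix $I\in\mathcal P_i$ and $x\in Y$, and put $\sigma(a):=d(x,a)+R_{x,a}\sigma_I$. At every step of $I$,
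$$\ell_t(x,a)-\ell_{t+1}(x,a)=\sigma(a)\Delta w_t+R_{x,a}\xi_t.\tag{12}$$

Among the controls used at $x$ during $I$, choose $b$ with the least value of $\sigma$. Call the interval from its first use to its last use a *block*. The control $b$ is not used in the two remaining parts of $I$, and we repeat the construction in each of them. By induction on the number of controls, $I$ is divided into at most $2^k-1$ blocks. In each block, one control $b$ is used at both endpoints and minimizes $\sigma$ among the controls used in that block.

At a step $t$ of such a block, put $\xi'_t(x):=\Delta u_t(x)-\sigma(b)\Delta w_t$. With $a=f_{t+1}(x)$, (10) and (12) give
$$\xi'_t(x)=\gamma_t(x)+[\sigma(a)-\sigma(b)]\Delta w_t+R_{x,a}\xi_t\ge\gamma_t(x).$$
Moreover, $u_t(x)=\ell_t(x,b)$ at both endpoints of the block. Summing (12) for the control $b$ over the steps of the block, we find
$$\sum_t\xi'_t(x)=\sum_tR_{x,b}\xi_t\le\sum_t(\bar R\xi_t)(x).$$
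By (11), the sum of $\xi'_t(x)$ over the steps of all blocks of all $I\in\mathcal P_i$ is at most $2H\theta^{i+1}$.

Let $\mathcal P_{i+1}$ be the common refinement of the block partitions for all $x\in Y$. Each $I$ is cut into at most $1+2^k|Y|$ pieces. On a piece, give the new function at $x\in Y$ the value $\sigma(b)$ of the block containing that piece. Refining only removes nonnegative terms from the sum, so (11) holds for $i+1$ at every $x\in Y$. For $x\notin Y$ we still have $\xi_t(x)=\Delta u_t(x)\ge\gamma_t(x)$, and the sum is at most $u_s(x)\le2H\theta^n\le2H\theta^{i+1}$. ∎

## 5. The phases of a run

If $\Phi_t\equiv0$, then (5) and $\nu e_t=0$ give $g_t=0$ and $e_t=0$. In that case $D_t=\Phi\ge0$ and the run stops. Hence $\Phi_t\not\equiv0$ for $t<T$.

**DEFINITION 5.1.** For $t<T$, let $\varphi_t$ be the least number of the form $2^i$, $i\in\mathbb Z$, that bounds $\Phi_t,\dots,\Phi_{T-1}$. A *phase* is a maximal subinterval of $[0,T-1]$ on which $\varphi_t$ is constant. This constant is the *level* of the phase.

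Different phases have different levels. If $s'$ is the last time in a phase of level $\varphi$, there is a state $x_0$ with
$$\varphi/2<\Phi(x_0,f_{s'})\le\varphi.\tag{13}$$
A given state–control pair can satisfy (13) for only one level. Hence there are at most $kN$ phases.

**LEMMA 5.2.** *Let $[s,s']$ be a final segment of a phase of level $\varphi$, and let $n$ and $Y$ be as in Lemma 4.3. The length of $[s,s']$ is at most*
$$(1+2^k|Y|)^n+12H^2\kappa\theta^n.$$
*In particular, every phase has length at most $13H^2\kappa$.*

*Proof.* Let $x_0$ be as in (13). By Lemma 4.2, (7) and (9), for $t\in[s,s']$,
$$\tfrac12<u_{s'}(x_0)\le u_t(x_0)\le\kappa\big[(U_*\gamma_t)(x_0)+2H\,p\gamma_t\big].$$
Sum over the steps outside the set $Z$ of Lemma 4.3. This gives
$$\tfrac12(s'-s-|Z|)\le\kappa\cdot3H\cdot2H\theta^n,$$
which proves the first assertion. For the second, take $n=0$. ∎

In the rest of this section we assume $k\ge3$ and $\theta<1$, so that $H\le3/2$. Our aim is to show that few phases come close to the maximal length. For each level $\varphi$, define
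$$b_\varphi:=\sum_{i\ge0}\bar R^{\,i}b^0_\varphi,\qquad\text{where}\quad b^0_\varphi(x):=\sum_{a:\ \Phi(x,a)\le\varphi}\frac{\Phi(x,a)}{\varphi}.$$

**LEMMA 5.3.** *During the phase of level $\varphi$ we have $e_t\le U_t\Phi_t\le\varphi b_\varphi$. Moreover,*
$$\sum_\varphi b_\varphi\le c_0:=\frac{2k}{1-\theta}.$$

*Proof.* The first assertion follows from (5), because $R_t\le\bar R$ and $\Phi_t\le\varphi b^0_\varphi$. The levels are distinct powers of $2$, so each control contributes at most $2$ to $\sum_\varphi b^0_\varphi(x)$. The second assertion follows because the row sums of $\bar R$ are at most $\theta$. ∎

Given $0<\eta\le1$, we divide a phase of level $\varphi$ into its *head*, where $g_t>\eta\varphi/2$, and its *tail*, where $g_t\le\eta\varphi/2$. Either may be empty. Since $g_t$ is nonincreasing, the head precedes the tail.

**LEMMA 5.4.** *Suppose that $\eta^2\kappa\ge6$. Then at most $1040\,c_0\eta^{-5}$ phases have a head of length at least $\eta\kappa+1$.*

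*Proof.* By Lemma 5.3, it suffices to show that $pb_\varphi\ge\eta^5/1040$ for each such phase. Shift time so that its head is $[0,l]$, where $l\ge\eta\kappa$. For $t\in[0,l]$ put
$$z_t:=\frac{e_t}{g_t},\qquad G_t:=\sum_{i=0}^{t-1}\frac{\Gamma_i}{g_i},\qquad b:=\frac{2b_\varphi}{\eta}.$$
By (5) and Lemma 5.3, for $t<l$,
$$z_{t+1}-z_t=\Big(\frac1{g_{t+1}}-\frac1{g_t}\Big)U_{t+1}\Phi_{t+1}-\frac{U_{t+1}\Gamma_t}{g_t}\le\Big(\frac1{g_{t+1}}-\frac1{g_t}\Big)\varphi b_\varphi-\frac{\Gamma_t}{g_t}.$$
We also have $z_0\le\varphi b_\varphi/g_0$, and $z_t\ge-H$ by (5). Summing, we obtain
$$0\le G_t\le b-z_t\le b+H\qquad(0\le t\le l).\tag{14}$$

Let a bar denote the average over $t=0,\dots,l-1$ with weights $(l-t)/W$, where $W:=l(l+1)/2$. Divide (6) by $g_t$ and take this average. Summation by parts gives
$$\bar z\le\tau_*(F-1)+R_*\bar z,\qquad\text{where}\quad F:=\frac{\kappa}{W}\sum_{t=1}^lG_t.\tag{15}$$

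Let $q:=\lfloor\eta^2\kappa/6\rfloor$. Then $q\ge1$, $\kappa q/W\le1/3$ and $\kappa/q\le12\eta^{-2}$. At most $q$ terms of the sum in (15) have $l-t<q$, and each of the others is at most $(l-t)G_t/q$. Thus (14) yields
$$F\le\frac{b+H}{3}+12\eta^{-2}(b-\bar z)\le\frac12+13\eta^{-2}b-12\eta^{-2}\bar z.\tag{16}$$

Now put $y:=\bar z+(\eta^2/40)U_*\tau_*$. By (15),
$$y\le\tau_*(F-1+\eta^2/40)+R_*y.$$
At a state where $y>0$ we have $-\bar z<3\eta^2/80$, and so (16) gives
$$F-1+\frac{\eta^2}{40}\le13\eta^{-2}b+\frac12+\frac9{20}-1+\frac1{40}\le13\eta^{-2}b .$$
Consequently $y^+\le13\eta^{-2}\tau_*b+R_*y^+$ at every state, and hence $y\le13\eta^{-2}U_*(\tau_*b)$. Apply $\nu$ and divide by $\nu U_*\tau_*$. Since $\nu\bar z=0$, we conclude that
$$\eta^2/40\le13\eta^{-2}pb=26\eta^{-3}pb_\varphi.\qquad∎$$

## 6. Proof of Theorem 3.3

Below, $c$ and $c'$ denote positive constants that depend only on $k,\alpha,\varepsilon$ and may change from line to line.

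(a) There are at most $kN$ phases, so the upper bound on $I$ follows from Lemma 5.2.

For the lower bounds we use Proposition 7.1, with its constant $B=(400/\alpha)^2$. Let $n$ be either $\lceil2\Lambda\rceil$ or $\lceil2\log\kappa/\log N\rceil$. In both cases $\kappa^{1/n}\le\sqrt N$, and $n=o(\log\kappa)$ uniformly in $N\ge(\log\kappa)^2$. For large $\kappa$ we therefore have $B^n\le\kappa$ and $n\le\sqrt N$, and hence $n\kappa^{1/n}\le N$.

With the first choice of $n$ we also have $\kappa^{1/n}\le e^{\Lambda}$. Taking $q=\lfloor N/(n\kappa^{1/n})\rfloor$ in Proposition 7.1(a), we get
$$I^*(N,\kappa)\ge\frac{N\kappa}{2ne^{\Lambda}(2B)^n}\ge N\kappa e^{-c_1\Lambda}.$$
With the second choice, Proposition 7.1(b) gives
$$I_\varepsilon(N,\kappa)\ge\kappa(2B)^{-n}\ge(2B)^{-1}\kappa^{1-2\log(2B)/\log N}.$$

(b) Let $\theta<1$, and fix a model and a run. First take
$$n:=\Big\lfloor\frac{\log\kappa}{\log[(1+2^kN)/\theta]}\Big\rfloor,$$
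so that
$$(1+2^kN)^n\le\kappa\theta^n\le c'\kappa^{1-c/\log N}.\tag{17}$$

Suppose that $0\le C\le\tau$. Then $g_t\le1$, $|C-j\tau|\le1$ and $|h|\le H$. It follows that $\Phi\le1+\alpha H+H=2H$. Apply Lemma 4.3 to $[0,T_\varepsilon]$ with $\varphi=2H$. For $t<T_\varepsilon$, (7) gives $\varepsilon<g_t\le3H\kappa\,p\gamma_t$. Summing over the steps outside $Z$, we obtain
$$T_\varepsilon\le(1+2^kN)^n+6H^2\kappa\theta^n/\varepsilon.$$
Together with (17), this proves the bound on $I_\varepsilon$.

We return to arbitrary costs. By Lemma 5.2 and (17),
$$T\le c'N\kappa^{1-c/\log N}.$$
If $\log N\le\sqrt{\log\kappa}$, then $\log\kappa/\log N\ge\Lambda/2$, and so
$$T\le c'N\kappa e^{-c\Lambda}.\tag{18}$$

It remains to prove (18) when $\log N>\sqrt{\log\kappa}$. In this case $\Lambda\le2\sqrt{\log\kappa}$. Now take $n:=\lfloor c\sqrt{\log\kappa}\rfloor$ and $\eta:=\theta^n$. If $c$ is small enough and $\kappa$ is large, then
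$$\eta^2\kappa\ge6,\qquad(1+2^k\eta^{-2})^n\le\eta\kappa,\qquad\eta^{-6}\le N.\tag{19}$$

Call a phase of level $\varphi$ *exceptional* if its head has length at least $\eta\kappa+1$, or if $\sum_xb_\varphi(x)>1/\eta$. By Lemmas 5.3 and 5.4 and (19), the number of exceptional phases is at most
$$1040\,c_0\eta^{-5}+c_0N\eta\le1041\,c_0N\eta.$$
Each of them has length at most $13H^2\kappa$.

Consider any other phase, and suppose that its tail is $[s,s']$. By (9) and Lemma 5.3, $u_s\le b_\varphi+H\eta$. The set $Y$ of Lemma 4.3 is therefore contained in $\{b_\varphi>\eta\}$, which has at most $\eta^{-2}$ elements. By Lemma 5.2 and (19), the tail has length at most $13H^2\eta\kappa$. The head has length at most $2\eta\kappa$.

Adding over all phases, we find $T\le c'N\kappa\eta$, which gives (18). Finally, since $\Lambda\ge\sqrt{\log\kappa}$, the factor $c'$ in (18) can be absorbed in the exponential for large $\kappa$. ∎

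## 7. Example: a replacement model

In the models of this section, the state $0$ represents a new device and $\nu=\delta_0$. Thus every transition ends in a replacement with probability at least $1-\alpha$. The mean holding times take only the values $1/\kappa$ and $1$, and no ties occur in (3) along the runs we construct.

**PROPOSITION 7.1.** *Let $0<\alpha<1$ and $B:=(400/\alpha)^2$. Let $n,q$ be positive integers and let $\kappa\ge B^n$. Among the models satisfying Assumption 3.1(b), (c), with at most three controls per state, there are:*

(a) *a model with at most $qn\kappa^{1/n}$ states, in which every stationary policy is AC-optimal and some run has $T\ge q\kappa(2B)^{-n}$;*

(b) *a model with at most $n\kappa^{1/n}$ states and $0\le C\le\tau$, in which some run has $T_{\alpha/50}\ge\kappa(2B)^{-n}$.*

We first show that coefficients of both signs may be used in designing the example. Put $\beta:=\alpha/5$.

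**DEFINITION 7.2.** A *signed system* consists of a finite set $S$, control sets $A(x)$, times $\tau(x,a)\in[1/\kappa,1]$, weights $\omega(x)\ge1$, and affine functions $\ell_{x,a}(y)=c_{x,a}+\lambda_{x,a}y$ on $\mathbb R^S$, such that
$$\sum_{a\in A(x)}\|\ell_{x,a}\|\le\beta\omega(x)\quad\text{for all }x\in S.\tag{20}$$
Here $\|c+\lambda y\|:=\sum_{x'}|\lambda(x')|\omega(x')$.

By (20), for each policy $f$ the equations $y(x)=\ell_{x,f(x)}(y)$ have a unique solution $y_f$. Its coordinates are called the *values* of the states. The *score* of a control $a$ at $x$ is $[\ell_{x,a}(y_f)-y_f(x)]/\tau(x,a)$.

**LEMMA 7.3.** *Given a signed system, a state $x^\circ\in S$ and $0\le\mu\le\alpha/2$, there is a SMCM on $S\cup\{0\}$ satisfying Assumption 3.1(b), (c) with the following properties. On $S$ it has the given controls and times, and $C(x,a)=-c_{x,a}/\omega(x)$. At $0$ it has one control, with cost $0$ and time $1$. For all $f$, $x\in S$ and $a\in A(x)$,*
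$$D_f(x,a)=-[\ell_{x,a}(y_f)-y_f(x)]/\omega(x).\tag{21}$$
*If $\mu=0$, then $J_f=0$ for all $f$. In general,*
$$J_f-j\ge-\mu D_f(x^\circ,a)\quad\text{for all }a\in A(x^\circ).\tag{22}$$

By (21), rule (3) selects a control of largest score at each state.

*Proof.* Replace $y(x)$ by $y(x)/\omega(x)$, and divide $\ell_{x,a}$ by $\omega(x)$. We may then assume that $\omega\equiv1$. Let
$$G(x,x'):=\sum_a|\lambda_{x,a}(x')|,\qquad V:=G+G^2+\cdots.$$
The row sums of $V$ are at most $\beta/(1-\beta)\le\alpha/4$. Define
$$P_{x,a}:=V(x,\cdot)+\lambda_{x,a}(\mathrm{Id}-V).$$
Entrywise, $|\lambda_{x,a}(\mathrm{Id}-V)|\le G(x,\cdot)(\mathrm{Id}+V)=V(x,\cdot)$. Hence $P_{x,a}$ is a nonnegative measure on $S$ of mass at most $\alpha/2$. At the state $0$, put $P_{0,a}:=0$.

Let $Q(\cdot\mid x,a)$ equal $P_{x,a}+\mu\tau(x,a)\delta_{x^\circ}$ on $S$. Assign the remaining mass, which is at least $1-\alpha$, to $0$.

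Given $f$, define $\tilde h:=-(\mathrm{Id}-V)^{-1}y_f$ on $S$, $\tilde h(0):=0$, and $\tilde J:=\mu\tilde h(x^\circ)$. Then
$$C(x,a)-\tilde J\tau(x,a)+Q(\cdot\mid x,a)\tilde h-\tilde h(x)=C(x,a)+P_{x,a}\tilde h-\tilde h(x).$$
The right side is $0$ for $x=0$, and it equals $y_f(x)-\ell_{x,a}(y_f)$ for $x\in S$. In particular, it vanishes for $a=f(x)$. By the uniqueness in (1), $(\tilde J,\tilde h)=(J_f,h_f)$. This proves (21) and the assertion for $\mu=0$.

For (22), we may suppose that $D_f(x^\circ,a)\le0$. Let $f'$ use $a$ at $x^\circ$ and agree with $f$ elsewhere. On $S$,
$$h_f-h_{f'}=-\sum_{i\ge0}P_{f'}^{\,i}D_f(\cdot,f')\ge-D_f(\cdot,f').$$
Evaluate this at $x^\circ$, multiply by $\mu$, and use $J_{f'}\ge j$. ∎

*The counters.* Put
$$r:=\lfloor\kappa^{1/n}/B\rfloor\ge1,\qquad L:=16r/\beta,\qquad\delta:=4/\kappa.$$
Then
$$r^n\ge\kappa(2B)^{-n},\qquad\delta L^n\le4(\alpha/2000)^n\le\beta/100\le1/500.\tag{23}$$

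A *counter* consists of a *clock* $\mathsf c$ and of *timers* $(i,l)$, with *row* $1\le i\le n$ and $1\le l\le2r$. Its *output* is $y(1,2r)$. We connect $q$ counters in series. The *input* $o_0$ of the first counter is the constant $1$, and the input of each later one is the output of its predecessor.

Within a counter, define
$$o_i:=\sum_{l=1}^{2r}(-1)^{l+1}y(i,l)\quad(1\le i\le n),\qquad\pi:=2\sum_{i=0}^n(-1)^io_i-1.$$
For a timer $x=(i,l)$, let
$$\xi_x:=\begin{cases}o_{i-1}&\text{if }l=1,\\ y(i,l-1)&\text{if }l>1,\end{cases}\qquad \zeta_x:=\begin{cases}y(i+1,2r)&\text{if $l$ is even and }i<n,\\ 1&\text{otherwise,}\end{cases}$$
and
$$\chi_x:=2y(\mathsf c)-\xi_x-\zeta_x-\tfrac12 .$$
The controls are as follows.

| State | Control | $\ell_{x,a}$ | $\tau(x,a)$ |
|---|---|---|---|
| clock | $+$ or $-$ | $\pm\pi$ | $1$ |
| timer $x=(i,l)$ | rest | $0$ | $1/\kappa$ |
| timer $x=(i,l)$ | wait | $\delta\chi_x$ | $1/\kappa$ |
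| timer $x=(i,l)$ | go | $2o_{i-1}-1$ | $1$ |

The oscillation of the clock will make a timer alternate between resting and waiting. These changes improve very little, but their short holding time gives them a high score. They prevent the timer from going until $\xi_x$ and $\zeta_x$ signal its turn.

The *local weights* are $\omega(i,l):=L^{i-1}$ and $\omega(\mathsf c):=L^n$. In the whole system, we multiply the weights of the successive counters by $1,L,\dots,L^{q-1}$. In local units the input then has weight $1/L$, and so
$$\|o_i\|\le2rL^{i-1}\quad(0\le i\le n),\qquad\|\pi\|\le8rL^{n-1},\qquad\|\chi_x\|\le4L^n.\tag{24}$$
At the clock, the left side of (20) is at most $16rL^{n-1}=\beta L^n$. At a timer in row $i$, it is at most $4rL^{i-2}+4\delta L^n\le\beta L^{i-1}$, by (23). We have therefore defined a signed system.

Consider a single counter under a fixed policy, and regard its input as a number. Call the input *on* if it equals $1$, and *off* if its absolute value is at most $5\delta$. Use the same terms for the output. The *nominal values* are obtained by replacing an input that is off by $0$, and by giving every waiting timer the value $0$. They can be computed row by row, and then at the clock.

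**LEMMA 7.4.** *Suppose that the input is on or off, that each $o_i$ is nominally $0$ or $1$, and that the clock is nominally $\pm1$. Then $3/8\le|\chi_x|\le5$ for each timer $x$, and $\chi_x$ has the same sign as its nominal value. At each state the control of largest score is unique, and it is given by the following rules.*

(i) *The clock changes its control exactly when its nominal value is $-1$.*

(ii) *A resting timer with $\chi_x>0$ waits. A waiting timer with $\chi_x<0$ rests.*

(iii) *Any other resting or waiting timer in row $i$ goes if $o_{i-1}$ is nominally $1$, and keeps its control otherwise.*

(iv) *A going timer of nominal value $1$ keeps going. A going timer of nominal value $-1$ with $\chi_x<0$ rests.*

*Proof.* Let $y$ and $\bar y$ be the true and nominal values. The timers have nominal values in $\{-1,0,1\}$. Hence the nominal value of $\chi_x$ has absolute value between $1/2$ and $9/2$.

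Let $E:=\max_x|y(x)-\bar y(x)|/\omega(x)$, where the maximum is over the counter and the weights are local. Changing the input changes each $\ell_{x,a}$ by at most $10\delta$. At a waiting timer, the input error and the omitted term together contribute at most $5\delta^2+9\delta/2\le10\delta$. Thus (20) gives $E\le10\delta+\beta E$, and so $E\le13\delta$.

By (23) and (24), each of $y(x)$, $\chi_x$, $2o_{i-1}-1$ and $\pi$ now differs from its nominal value by at most
$$52\delta L^n+10\delta\le62/500<1/8.$$
This proves the assertion about $\chi_x$.

The control in use always has score $0$. In (ii), the indicated control has score $4|\chi_x|\ge3/2$, whereas going has score at most $9/8+5\delta<3/2$. In (iii), the other short control has a negative score, and the score of going has the sign of the nominal value of $2o_{i-1}-1$.

In the first case of (iv), both alternatives have negative scores. In the second, resting has a positive score, which exceeds that of waiting because $\chi_x<0$. Finally, the alternative control at the clock has score $-2y(\mathsf c)$. ∎

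A counter is *idle* if all its timers wait and its clock uses the control $-$.

**LEMMA 7.5.** *Suppose that a counter is idle at time $0$, and that its input is off for $t<t_0$ and on for $t\ge t_0$. Let*
$$t_1:=t_0+4(r+r^2+\dots+r^n).$$
*Then its output is off for $t<t_1$ and on for $t\ge t_1$.*

*Proof.* Until the last paragraph, all values in this proof are nominal. Every policy that appears satisfies the hypotheses of Lemma 7.4.

While the input is off, an idle counter has $o_i=0$ for all $i$, $\pi=-1$, $y(\mathsf c)=1$ and $\xi_x=0$. Hence $\chi_x>0$, and the counter stays idle by (i) and (iii). At time $t_0$ we have $\pi=1$ and $y(\mathsf c)=-1$. Whenever $y(\mathsf c)=-1$, all the $\chi_x$ are negative. Thus at time $t_0+1$ all timers rest and the clock uses $+$.

A *position* is a vector $s\in\{0,\dots,2r\}^n$ such that $s_{i+1}=0$ whenever $s_i$ is even. Its *depth* $d$ is the first index with $s_d$ even, or $n+1$ if there is none. Let $f^s$ be the policy in which the timers $(i,l)$ with $l\le s_i$ go, the other timers rest, and the clock uses the sign $(-1)^{d+1}$. The policy at time $t_0+1$ is $f^{(0,\dots,0)}$.

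Under $f^s$, the going timers have value $1$. Also $o_i=1$ for $i<d$ and $o_i=0$ for $i\ge d$. Hence $\pi=(-1)^{d+1}$ and $y(\mathsf c)=1$. It follows that $\chi_x<0$ exactly when $\xi_x=\zeta_x=1$. Call a resting timer with this property *ready*.

The resting timers with $\xi_x=1$ are the $(i,s_i+1)$ with $i\le\min(d,n)$ and $s_i<2r$. For $i=d$, such a timer has $\zeta_x=1$. For $i<d$, it has $\zeta_x=1$ exactly when $i=n$ or $s_{i+1}=2r$, and either condition forces $i=d-1$. There are therefore three cases.

1. If $d\le n$ and $s_d<2r$, the only ready timer is $(d,s_d+1)$. Define $s'$ by increasing $s_d$ by one. Its depth is $d+1$.
2. If $d=n+1$, or if $2\le d\le n$ and $s_d=2r$, the only ready timer is $(d-1,s_{d-1}+1)$. Define $s'$ by increasing $s_{d-1}$ by one and, if $d\le n$, resetting $s_d$ to $0$. Its depth is $d-1$.
3. If $s=(2r,0,\dots,0)$, no timer is ready.

In cases 1 and 2, the run passes from $f^s$ to $f^{s'}$ in two iterations. In the first, the ready timer goes by (iii), the other resting timers wait by (ii), and nothing else changes. All going timers then have value $1$, with one exception: in case 2 with $d\le n$, the $2r$ timers of row $d$ have value $-1$. Their alternating sum is still $0$. The $o_i$ are thus those of $s'$, and $\pi$ has changed sign. So $y(\mathsf c)=-1$, and all the $\chi_x$ are negative.

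In the second iteration, the clock changes its control by (i), the waiting timers rest by (ii), and the timers of value $-1$ rest by (iv). The result is $f^{s'}$.

In case 3, all resting timers wait at the next iteration, and the values do not change. These timers have $o_{i-1}=0$ and $\chi_x>0$, so the policy stays the same from then on.

Let $m_n$ be the number of moves $s\mapsto s'$ from $(0,\dots,0)$ to $(2r,0,\dots,0)$. The coordinate $s_1$ is increased $2r$ times. For each of its $r$ odd values, the other coordinates make $m_{n-1}$ moves, where $m_0:=0$. Hence
$$m_n=2r+rm_{n-1}=2(r+\dots+r^n).$$

The timer $(1,2r)$ begins to go in the first iteration of the last move, that is, at time $t_0+2m_n=t_1$. Before that time its true value is $0$ or $\delta\chi_x$, so the output is off. From then on its true value is $2o_0-1=1$. ∎

*Proof of Proposition 7.1.* The model given by Lemma 7.3 has $1+q(2rn+1)\le4qrn\le qn\kappa^{1/n}$ states. Start the run with all counters idle. Applying Lemma 7.5 to each counter in turn, we see that the last output changes at time $4q(r+\dots+r^n)$. By (23),
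$$T\ge qr^n\ge q\kappa(2B)^{-n}.$$
Taking $\mu=0$ proves (a).

For (b), take $q=1$, $x^\circ=(1,2r)$ and $\mu=\alpha/2$. While the output is off, (21) and (22), applied to the control "go", give
$$J_{f_t}-j\ge\frac\alpha2(1-5\delta)>\frac{2\alpha}5 .$$
The constant terms $c_{x,a}$ have absolute value at most $1$ when $\tau=1$, and at most $5\delta/2=10/\kappa$ when $\tau=1/\kappa$. Thus $|C|\le10\tau$.

Replace $C$ by $(C+10\tau)/20$. The new costs lie between $0$ and $\tau$, the run is unchanged, and differences of average costs are divided by $20$. Therefore $J_{f_t}-j>\alpha/50$ for all $t<4r^n$, and (b) follows from (23). ∎

## References

[1] M. Akian and S. Gaubert, *Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial*, arXiv:1310.4953 (2013).

[2] J. Fearnley, *Exponential lower bounds for policy iteration*, in: Proc. ICALP 2010; arXiv:1003.3418.

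[3] E. A. Feinberg and J. Huang, *Strong polynomiality of policy iterations for average-cost MDPs modeling replacement and maintenance problems*, Oper. Res. Lett. 41 (2013), 249–251.

[4] O. Friedmann, *An exponential lower bound for the parity game strategy improvement algorithm as we know it*, in: Proc. LICS 2009, 145–156.

[5] T. D. Hansen, P. B. Miltersen and U. Zwick, *Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor*, J. ACM 60 (2013), art. 1.

[6] R. A. Howard, *Dynamic Programming and Markov Processes*, Technology Press and Wiley, New York, 1960.

[7] W. S. Jewell, *Markov-renewal programming I, II*, Oper. Res. 11 (1963), 938–971.

[8] F. Luque-Vásquez and O. Hernández-Lerma, *Semi-Markov control models with average costs*, Appl. Math. (Warsaw) 26 (1999), 315–331.

[9] O. L. Mangasarian, *Linear complementarity problems solvable by a single linear program*, Math. Programming 10 (1976), 263–270.

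[10] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*, Wiley, New York, 1994.

[11] B. Scherrer, *Improved and generalized upper bounds on the complexity of policy iteration*, Math. Oper. Res. 41 (2016), 758–774.

[12] P. J. Schweitzer, *Iterative solution of the functional equations of undiscounted Markov renewal programming*, J. Math. Anal. Appl. 34 (1971), 495–501.

[13] Y. Ye, *The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate*, Math. Oper. Res. 36 (2011), 593–603.

[14] H. Zhong and Y. Ye, *Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy*, arXiv:2609.40147 (2026).
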